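# A Window-Size Law for Arbitrary Density Difference Tests Under a Known Envelope

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-window change detection tests compare $n$ reference samples with $m$ recent ones. For quadratic density difference statistics, the two sizes are known to act through $1/n+1/m$. We show that this law extends to arbitrary tests, with no smoothness or dimension assumption, when samples are independent and the unknown prechange probability density function (pdf) is at most $B$ times a known pdf $u$. For windows of Poisson size and changes of any magnitude, every test designed for the known background $B(1+m/n)u$ yields a two-window test whose false positive and false negative rates are at most doubled. For fixed windows and changes that are uniformly small relative to $u$, the factor two disappears. If moreover $B$ is close to one, the two-window problem, the known-pdf problem with $nm/(n+m)$ samples, and Gaussian white noise have the same minimax error rates against every set of such changes, up to vanishing additive errors and a factor $1+o(1)$ in the sample size. The transferred tests need not be computationally efficient.**

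***Index Terms*—Change detection, comparison of experiments, density difference, signed thinning, two-sample testing.**

## I. Introduction

The pdf that generates a datastream is rarely known. A common remedy is to keep a reference window of $n$ samples from the prechange pdf $p$ and to compare it with a window of $m$ recent samples from the current pdf $q$. The designer then needs to know how much is lost by having samples of $p$ in place of $p$ itself, and how this loss depends on $n$ and $m$.

Bu, Zhao, and Alippi [1] study this question for the least squares density difference (LSDD) statistic of [2]. They show that its stationary mean is proportional to $1/n+1/m$, and use this to enlarge the windows without retraining. They leave open the effect of $m$ on the false negative (FN) rate. Their chi-square description fixes the number of kernels as the windows grow, while their experiments use $n+m$ kernels. Calibration of the false positive (FP) rate of such statistics is developed further in [3].

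Much more is known when the prechange law is given, especially in Gaussian white noise [4]. These results have been carried over to two samples one class of alternatives at a time, and up to constant factors [5], [6]. Gerber and Polyanskiy [7] observe that the one-sample and two-sample complexities have the same order in three standard classes. Signal detection with a background-only sample is treated in [8]. Some restriction on $p$ is necessary: on $k$ symbols and at fixed total variation distance, the one-sample problem takes order $k^{1/2}$ samples [9], and the two-sample problem takes order $k^{2/3}$ [10], [11].

The classical way to transfer all procedures at once is asymptotic equivalence. Nussbaum [12] proved that density sampling is equivalent to white noise for pdfs on an interval that are bounded below and have smoothness above $1/2$. This fails at smoothness $1/2$ [13], so it does not cover rough changes.

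In this paper we transfer all tests at once without using smoothness. We assume that $p\le Bu$ for a known pdf $u$. The contributions are the following.

1) For windows of Poisson size, an explicit formula turns any statistic for the known background $B(1+m/n)u$, subject to a growth condition, into a two-window statistic with the same mean and no larger variance. The constant cannot be improved. Error rates of tests at most double, for changes of any size.
2) In the same setting, when $n/m\to\infty$, the whole power function of any test for the background $(1+o(1))Bu$ is reproduced with vanishing error.
3) For fixed windows and changes with $|q-p|\le\varepsilon u$, tests can be transferred in both directions between the two-window problem, the known-pdf problem, and white noise. As $\varepsilon\to0$ and $B\to1$, with $B\ge1+\varepsilon$, the effective sample size is $(1+o(1))nm/(n+m)$. The errors vanish uniformly over sample spaces, window sizes, and sets of alternatives.

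The third result is the main one. To our knowledge, no earlier comparison of these problems gives sharp constants for arbitrary sets of small alternatives. It describes the effect of $m$ on the FN rate of the best test, rather than that of the particular statistic in [1].

Several ingredients are borrowed. Extrapolating a resampling parameter outside its natural range appears in [14] and [15]. Our variance bound is the contraction property of second quantization [16], [17], and is related to the "less noisy" order of channels [18]. The removal of the factor two follows the smoothing and truncation scheme of the invariance principle in [19], together with a duality criterion from [20].

Section II states the problem and defines the transfer. Section III gives the theoretical results, and Section IV the online test. Section V presents an example and the limits of the results. Proofs are in the appendices.

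## II. Signed Thinning Method

Samples are independent and take values in a Borel space $\mathcal X$, such as $\mathbb R^d$ or a finite alphabet. We identify a pdf with the measure it defines. The reference window $Z_p$ is drawn from $p$, the test window $Z_q$ from $q$, and the density difference is $\Delta=q-p$. We assume a known pdf $u$ and a known constant $B\ge1$ such that

$$p\le Bu. \tag{1}$$

A *test* is a measurable function of the data with values in $[0,1]$, read as the probability of an alarm. Its expectation is its *power*. A two-window test may use $u$ and $B$, but not $p$ or $q$.

A *Poisson sample with intensity* $\nu$ consists of a Poisson number of points, with mean $\nu(\mathcal X)$, drawn independently from $\nu/\nu(\mathcal X)$. Samples are multisets, and $+$ denotes their union. A *Poisson window of mean* $n$ from $p$ has intensity $np$.

For $c\ge B$, the *known-background problem* observes a Poisson sample with intensity

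$$\nu=m(cu+\Delta). \tag{2}$$

This is nonnegative by (1), and it is completely known when there is no change. Write $E_\Delta$ and $\operatorname{Var}_\Delta$ for moments under (2). A statistic $T$ is *admissible* if $|T(\eta)|\le C\,2^{|\eta|}$ for some $C$. Every test is admissible.

Suppose that $Z_p$ and $Z_q$ are Poisson windows of means $n'$ and $m'$. Give weight $w(x)=-m/n'$ to the points of $Z_p$ and $w(x)=m/m'$ to those of $Z_q$. The *signed thinning* of $T$ is

$$U=\sum_{A\subseteq Z_p+Z_q}\ \prod_{x\in A}w(x)\prod_{x\notin A}\bigl(1-w(x)\bigr)\;E_\eta\,T(\eta+A), \tag{3}$$

where $\eta$ is an artificial Poisson sample with intensity $mcu$.

If the weights were probabilities, (3) would keep each point with probability $w(x)$, add the artificial background, and evaluate $T$. The negative weights subtract the unknown pdf $p$. The absolute values of the coefficients can have an exponentially large sum, yet the variance does not grow.

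## III. Theoretical Results About the Window Sizes

### A. Changes of Any Size

Let $\psi(z)$ equal $0$ for $z\le0$, $2z^2$ on $[0,1/2]$, $1-2(1-z)^2$ on $[1/2,1]$, and $1$ for $z\ge1$.

*Theorem 1:* Let $c=B(1+m/n)$. Let the windows be Poisson with means $n'\ge n$ and $m'\ge m$, and put $\kappa=\max(n/n',m/m')\le1$.

1) For every admissible $T$, every $p\le Bu$, and every $q$,
$$E\,U=E_\Delta T,\qquad \operatorname{Var}U\le\kappa\operatorname{Var}_\Delta T. \tag{4}$$
2) Let $T$ be a test with FP rate $\mu=E_0T$ and FN rate $\beta=1-E_\Delta T$. For every $p\le Bu$, the test $\psi(U)$ satisfies
$$\mathrm{FP}\le2\mu\bigl(\mu+\kappa(1-\mu)\bigr)\le2\mu,\qquad \mathrm{FN}\le2\beta\bigl(\beta+\kappa(1-\beta)\bigr)\le2\beta. \tag{5}$$
3) Suppose that $B>1$, $u$ has no atoms, $n'=n$, and $m'=m$. If $c$ is replaced by a value in $[B,B(1+m/n))$, there is an admissible $T$ for which no two-window statistic satisfies (4).

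The proof is given in Appendix B. By (4), an admissible estimator of any functional of $\Delta$, such as the LSDD $\int\Delta^2$, transfers with no increase in mean squared error. By (5), error exponents are not reduced. The rule $\psi$ does not depend on $n'$ or $m'$, so either window can be enlarged without recalibration.

### B. Influence of a Long Reference Window

When the reference is much longer than the test window, the power function itself is preserved.

*Theorem 2:* Let $r\ge4$, $n\ge rm$, and $c=B(1+55rm/n)$. Let the windows be Poisson with means $n$ and $m$. For a test $T$, let $S$ be the point of $[0,1]$ nearest to $U$. Then, for every $p\le Bu$ and every $q$,

$$|E\,S-E_\Delta T|\le\frac1{2r}. \tag{6}$$

The proof is given in Appendix B. With $r=\sqrt{n/m}$, both the error and $c/B-1$ are of order $\sqrt{m/n}$.

### C. Small Changes

We now return to windows of fixed sizes $n$ and $m$, in any ratio. Put

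$$N=\Bigl(\frac1n+\frac1m\Bigr)^{-1},\qquad \mathcal H_\varepsilon=\Bigl\{h:\ |h|\le\varepsilon,\ \int hu=0\Bigr\},$$

and consider changes $\Delta=hu$ with $h\in\mathcal H_\varepsilon$. The function $h$ need only be measurable. Its norm in $L^2(u)$ is written $\|h\|$. We use two benchmarks of size $M>0$.

- The *known-pdf problem* $K(M)$ observes $\lfloor M\rfloor$ samples from $(1+h)u$.
- The *white noise problem* $G(M)$ observes $\Gamma(f)+\sqrt M\int fhu$ for all $f\in L^2(u)$. Here $\Gamma$ is a centered Gaussian process with covariance $\int ff'u$.

*Theorem 3:* For every $\gamma\in(0,1)$ there is $\varepsilon_0>0$, depending only on $\gamma$, such that the following statements hold for all $\varepsilon\le\varepsilon_0$ and all $\mathcal X,u,B,n,m$.

1) Let $M\le(1-\gamma)N/B$. For every test $T$ in $K(M)$ or $G(M)$, there is a two-window test $S$ with
$$|E_{p,q}S-E_hT|\le\gamma$$
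for all pdfs $p\le Bu$ and $q=p+hu$ with $h\in\mathcal H_\varepsilon$.
2) Let $M\ge(1+\gamma)N$. For every two-window test $S$, each of $K(M)$ and $G(M)$ has a test $T$ with $|E_hT-E_{p_h,q_h}S|\le\gamma$ for all $h\in\mathcal H_\varepsilon$, where
$$p_h=\Bigl(1-\frac{m}{n+m}h\Bigr)u,\qquad q_h=\Bigl(1+\frac{n}{n+m}h\Bigr)u. \tag{7}$$
3) Let $M'\ge(1+\gamma)M$. For every test in $K(M)$ or $G(M)$, each of $K(M')$ and $G(M')$ has a test whose power differs from it by at most $\gamma$ throughout $\mathcal H_\varepsilon$.

The proof is given in Appendix C. The bound $\varepsilon_0$ does not shrink as the windows grow. The theorem is therefore not confined to changes of order $N^{-1/2}$, and $N\|h\|^2$ may be arbitrarily large.

Fix an FP rate $\mu\in(0,1)$ and any nonempty set of changes $\mathcal A\subseteq\mathcal H_\varepsilon$. Among two-window tests with FP rate at most $\mu$ for all $p\le Bu$, let $\beta^*(n,m)$ be the smallest worst-case FN rate. The worst case is taken over all pdfs $p\le Bu$ and $q=p+hu$ with $h\in\mathcal A$. Let $\beta^*(M)$ be the corresponding minimax FN rate in either benchmark.

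*Corollary 1:* For every $\gamma\in(0,1)$ there is $\varepsilon_0(\mu,\gamma)>0$ such that, for $\varepsilon\le\varepsilon_0$ and $B\ge1+\varepsilon$,

$$\beta^*\bigl((1+\gamma)N\bigr)-\gamma\ \le\ \beta^*(n,m)\ \le\ \beta^*\bigl((1-\gamma)N/B\bigr)+\gamma. \tag{8}$$

Thus, for small changes and $B$ near one, the two windows play symmetric roles. If the known-pdf problem needs $M^*$ samples, the two-window problem needs $1/n+1/m\le1/M^*$, up to the slack in (8). In particular, equal windows need $2M^*$ samples each, whatever the set $\mathcal A$.

## IV. Online Change Detection Test

Algorithm 1 applies Theorem 1 to a datastream with finite buffers.

**Algorithm 1** Signed Thinning Test

1. **Input:** a training set of size $N_t$, a sliding buffer of size $\bar m$, an envelope $Bu$, design sizes $n,m$, and a test $T$ for (2) with $c=B(1+m/n)$ and FP rate $\mu$.
2. Choose $n'\ge n$ and $m'\ge m$.
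3. At each time step, draw independent Poisson counts with means $n'$ and $m'$.
4. If a count exceeds $N_t$ or $\bar m$, respectively, raise no alarm at this step.
5. Otherwise, take that many training samples as $Z_p$ and that many recent samples as $Z_q$. Compute (3) and raise an alarm with probability $\psi(U)$.

Step 4 only suppresses alarms, so each step has FP rate at most $2\mu$, averaged over the training set. The probability of a false alarm within $t$ steps is then at most $2\mu t$. Hence the mean time to a false alarm is at least $1/(4\mu)$. Once the buffer holds only postchange samples, the FN rate is at most $2\beta$ plus the probability of an overflow in step 4.

The test $T$ is calibrated once, by simulation from $u$. The envelope may be fitted on separate training data, in which case the guarantees hold conditionally whenever (1) does. An estimate of $p$ with uniformly small relative error gives $B$ near one, even if that error is much larger than the change.

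For a general $T$, the sum (3) has exponentially many terms, and we do not claim an efficient way to evaluate it.

## V. An Example and Limits

### A. A Chi-Square Law for Any Number of Kernels

Let $\mathcal S\subset L^2(u)$ be a $k$-dimensional space of functions with mean zero, for instance the span of $k$ centered Gaussian kernels. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Write $Q_{k,\mu}(x)$ for the power of the level-$\mu$ chi-square test with $k$ degrees of freedom at noncentrality $x$. When $u$ is uniform on the unit cube, $\|h\|^2$ is exactly the LSDD.

*Corollary 2:* Let $\mu+\gamma<1$ and let $\varepsilon\le\varepsilon_0(\gamma)$ be as in Theorem 3.

1) Some two-window test has power within $\gamma$ of
$$Q_{k,\mu}\bigl((1-\gamma)N\|\Pi h\|^2/B\bigr)$$
for all pdfs $p\le Bu$ and $q=p+hu$ with $h\in\mathcal H_\varepsilon$.
2) Suppose that the uniform law on $\{h\in\mathcal S:\|h\|=D\}$ gives probability at least $1-\gamma$ to $\mathcal H_\varepsilon$. Then every two-window test with FP rate at most $\mu$ at $p=q=u$ has power at most
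$$Q_{k,\mu+\gamma}\bigl((1+\gamma)ND^2\bigr)+2\gamma$$
at some pair (7) with $h\in\mathcal S\cap\mathcal H_\varepsilon$ and $\|h\|=D$.

The proof is given in Appendix C. No relation between $k$ and the window sizes is required, so $k$ may be far larger than $n+m$.

### B. Role of the Envelope

The factor $1/B$ in (8) cannot be improved in general. Put $b=B-\varepsilon\ge1$, and suppose that all changes vanish outside a set $A$ with $b\,u(A)\le1$. Choose a pdf $u_0$ that equals $bu$ on $A$ and is at most $u$ elsewhere.

Then $hu=(h/b)u_0$, and the pairs (7) built from $u_0$ satisfy (1). White noise of size $M$ around $u_0$ has the same likelihood ratio laws as $G(M/b)$. Applying Theorem 3, part 2), at $u_0$ gives the lower bound in (8) with white noise size $(1+\gamma)N/b$.

Nor can the envelope be dropped. The lower bound in [10] uses changes that are small relative to the uniform law, together with a $p$ that has many heavy atoms.

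### C. Scope

Theorem 3 concerns tests and allows a slack in the sample size. It does not assert equivalence for all decision problems, so it does not conflict with [13]. Its errors are additive, and its tests are obtained nonconstructively. For very small FP rates, the multiplicative bound (5) is the relevant one.

## VI. Conclusion

Under a known envelope, an unknown prechange pdf can be subtracted from any test by signed thinning. With Poisson windows, the cost is a background inflated by $1+m/n$ and a factor of at most two in the error rates. For uniformly small changes and a tight envelope, two fixed windows are worth $(1+o(1))nm/(n+m)$ samples with a known pdf, and minimax testing reduces to white noise without any smoothness. It remains open which tests can be transferred efficiently.

## Appendix A: Properties of Signed Thinning

### Facts About Poisson Functionals

Put $\nabla_vF(\eta)=F(\eta+v)-F(\eta)$. For a square integrable functional $F$ of a Poisson sample with finite intensity $\nu$, its *kernels* are $f_0=EF$ and $f_k(v_1,\dots,v_k)=E\,\nabla_{v_1}\cdots\nabla_{v_k}F$. By [21],

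$$F=\sum_{k\ge0}\frac{I_k(f_k)}{k!},\qquad EF^2=\sum_{k\ge0}\frac{\|f_k\|_{L^2(\nu^k)}^2}{k!}. \tag{9}$$

The $I_k$ are the multiple Wiener–Itô integrals. Integrals of different orders are orthogonal, and $EI_k(f)^2\le k!\|f\|^2$, with equality for symmetric $f$. For bounded symmetric $f$, the integral $I_k(f)$ is defined pathwise, grows polynomially in $|\eta|$, and satisfies $\nabla_vI_k(f)=kI_{k-1}(f(v,\cdot))$.

For bounded symmetric $g$, the product formula [22] reads

$$I_k(g)^2=\sum_{j=0}^k j!\binom kj^2\sum_{l=0}^j\binom jl I_{2k-j-l}(g_{j,l}),$$

$$g_{j,l}(x,y,y')=\int g(a,x,y)\,g(a,x,y')\,\nu^l(da).$$

Here $x$ has $j-l$ coordinates, and $y,y'$ have $k-j$ each.

A *slice* of $g$ is obtained by fixing some of its arguments, possibly none or all. Suppose that every slice has $L^2$ norm at most $b$. By the Cauchy–Schwarz inequality,

$$\|g_{j,l}\|^2\le\int\|g(\cdot,x,\cdot)\|^4\,\nu^{j-l}(dx)\le b^2\|g\|^2 .$$

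Consequently, for a constant $C_k$ depending only on $k$,

$$E\,I_k(g)^4\le C_k\,b^2\|g\|^2. \tag{10}$$

### An Interpolation

Let $\nu$ be a finite measure on a space $\mathcal V$, and $\rho$ a finite measure on a data space $\mathcal Y$. Let $y\mapsto w_y$ be a signed kernel from $\mathcal Y$ to $\mathcal V$, with total variation at most $W$, where $W\ge1$. Put

$$w_yf=\int f\,dw_y,\qquad \rho w=\int w_y\,\rho(dy),\qquad \lambda=\nu-\rho w.$$

For a finite signed measure $\sigma$ on $\mathcal V$, put $\nabla_\sigma=\int\nabla_v\,\sigma(dv)$. These operators commute. On admissible statistics, normed by $\sup_\eta2^{-|\eta|}|T(\eta)|$, the operator $\nabla_\sigma$ has norm at most $3|\sigma|(\mathcal V)$. For $v\in\mathcal V$, let $w_v$ be the point mass $\delta_v$. We abbreviate $\nabla_{w_z}$ to $\nabla_z$ for $z\in\mathcal Y\sqcup\mathcal V$.

For $t\in[0,1]$, define

$$U_t[T](\xi,\eta)=\Bigl(e^{t\nabla_\lambda}\prod_{y\in\xi}(I+\nabla_y)\,T\Bigr)(\eta), \tag{11}$$

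where $\xi$ and $\eta$ are independent Poisson samples with intensities $t\rho$ and $(1-t)\nu$. Thus $U_0[T]=T(\eta)$. At the other end, $U_1[T]$ is a function of the data $\xi$, and its definition uses only $T$, $w$, and $\lambda$.

We will use the condition

$$\int(w_yf)^2\,\rho(dy)\le\kappa\int f^2\,d\nu\quad\text{for all bounded measurable }f. \tag{12}$$

*Lemma 1:* Let $T$ be admissible, with kernels $f_k$ under $\nu$.

1) $EU_t[T]=E_\nu T$, and the kernels of $U_t[T]$ are $w^{\otimes k}f_k$.
2) If (12) holds with $\kappa\le1$, then $EU_t[T]^2\le E_\nu T^2$ and $\operatorname{Var}U_1[T]\le\kappa\operatorname{Var}_\nu T$.
3) Let $\Phi\in C^1$, with $\Phi$ and $\Phi'$ of polynomial growth. Put $J(a,b)=\Phi(a+b)-\Phi(a)-\Phi'(a)b$ and $G_t(v)=U_t[\nabla_vT]$. Then
$$\frac{d}{dt}E\,\Phi(U_t[T])=E\Bigl[\int J(U_t[T],w_yG_t)\,\rho(dy)-\int J(U_t[T],G_t(v))\,\nu(dv)\Bigr]. \tag{13}$$

*Proof:* Expression (11) and its $t$-derivative are bounded by $C(1+3W)^{|\xi|}2^{|\eta|}$. This justifies Fubini's theorem and termwise differentiation of the Poisson series below.

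Summing the Poisson series gives $E\prod_{y\in\xi}(I+\nabla_y)=e^{t\nabla_{\rho w}}$. Likewise, averaging over $\eta$ applies $e^{(1-t)\nabla_\nu}$ and evaluates at the empty sample. Since $\lambda+\rho w=\nu$,

$$EU_t[T]=(e^{\nabla_\nu}T)(\emptyset)=E_\nu T.$$

By commutativity, adding a point $z$ to $\xi$ or to $\eta$ increases $U_t[T]$ by $U_t[\nabla_zT]=w_zG_t$. Iterating and taking expectations proves 1).

By (12), the map $f\mapsto wf$ from $L^2(\nu)$ to $L^2(t\rho\oplus(1-t)\nu)$ has squared norm at most $t\kappa+1-t$. Applying this in one variable at a time gives

$$\|w^{\otimes k}f_k\|^2\le(t\kappa+1-t)^k\|f_k\|^2.$$

Now 2) follows from (9).

Finally, write $U=U_t[T]$. Differentiating the operator $e^{t\nabla_\lambda}$ and the two Poisson laws gives

$$E\Bigl[\Phi'(U)\!\int G_t\,d\lambda+\int\bigl(\Phi(U+w_yG_t)-\Phi(U)\bigr)\rho(dy)-\int\bigl(\Phi(U+G_t(v))-\Phi(U)\bigr)\nu(dv)\Bigr].$$

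Substituting $\lambda=\nu-\rho w$ proves 3). ∎

## Appendix B: Proofs of Theorems 1 and 2

Take $\mathcal V=\mathcal X$, and let $\mathcal Y$ be two copies of $\mathcal X$ with $\rho=n'p\oplus m'q$. Let $w_x=-(m/n')\delta_x$ on the first copy and $w_x=(m/m')\delta_x$ on the second. Then $\rho w=m\Delta$. With $\nu$ as in (2), the measure $\lambda=mcu$ is known, and expanding the product in $U_1[T]$ gives (3).

*Proof (Theorem 1):* By (1), $\nu\ge mq+(m^2/n)p$. Therefore

$$\frac{m^2}{n'}p+\frac{m^2}{m'}q\le\kappa\nu.$$

This is (12), so Lemma 1 gives 1).

For all real $z$, we have $\psi(z)\le2z^2$ and $1-\psi(z)\le2(1-z)^2$. A test with mean $\mu$ has variance at most $\mu(1-\mu)$. When $q=p$, (4) thus gives

$$E\psi(U)\le2EU^2\le2\bigl(\mu^2+\kappa\mu(1-\mu)\bigr).$$

The same argument for $1-T$ bounds the FN rate. This proves 2).

For 3), choose disjoint sets $A_1,A_2$, each of $u$-measure $a<1/(2B)$. Put $f=1_{A_1}-1_{A_2}$ and $T(\eta)=m^{-1}\sum_{v\in\eta}f(v)$. Then $E_\Delta T=\int f\Delta$ and $\operatorname{Var}_0T=2ac/m$.

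For $1<b<B$, let $p_0$ be a pdf equal to $bu$ on $A_1\cup A_2$ and at most $u$ elsewhere. For small $|\theta|$, the pair

$$p=\Bigl(1-\frac{\theta m}{n+m}f\Bigr)p_0,\qquad q=\Bigl(1+\frac{\theta n}{n+m}f\Bigr)p_0$$

satisfies (1) and has $\int f\Delta=2ab\theta$. Its Fisher information at $\theta=0$ is $2abN$. By the Cramér–Rao inequality, every unbiased estimator of $\int f\Delta$ has variance at least $2ab/N$ at $\theta=0$. Hence (4) forces $c\ge bm/N=b(1+m/n)$. Let $b\uparrow B$. ∎

*Proof (Theorem 2):* Take $\Phi(z)=|z|^r$ and $\omega=m/n\le1/r$. We first show that

$$J(a,-\omega b)\le55\,r\omega^2J(a,b)\quad\text{for all real }a,b. \tag{14}$$

For $a=0$, this follows from $\omega^r\le\omega^2$. By homogeneity and symmetry, it remains to treat $a=1$. Taylor's formula gives

$$J(1,b)=r(r-1)b^2\int_0^1(1-x)|1+xb|^{r-2}dx,$$

and so

$$J(1,-\omega b)\le\tfrac12r(r-1)\omega^2b^2(1+|b|/r)^{r-2}.$$

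If $|b|\le4$, the last factor is at most $e^4<55$. Bernoulli's inequality for $(1+2b+b^2)^{r/2}$ gives $J(1,b)\ge rb^2/2$, and (14) follows.

If $|b|>4$ and $x\ge3/4$, then $|1+xb|\ge1+|b|/4\ge1+|b|/r$. Since $\int_{3/4}^1(1-x)\,dx=1/32$, we obtain $J(1,-\omega b)\le16\omega^2J(1,b)$. This proves (14).

By (1), $\nu\ge mq+55r\omega^2np$. Since $J\ge0$, (14) shows that the derivative (13) is nonpositive. Applying this to $2T-1$ gives $E|2U-1|^r\le1$. Finally,

$$|S-U|=\tfrac12\bigl(|2U-1|-1\bigr)_+\le\frac{|2U-1|^r}{2r},$$

and $EU=E_\Delta T$ by Lemma 1. ∎

## Appendix C: Proofs of Theorem 3 and Its Corollaries

The proof has two main steps. If a test has low degree and is insensitive to single points, its signed thinning stays close to $[0,1]$. When changes are small, nearly optimal Bayes tests can be given both properties.

### Rounding to the Unit Interval

Write $\operatorname{dist}(z)$ for the distance from $z$ to $[0,1]$. Constants $C_d$ depend only on $d$.

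*Lemma 2:* Assume (12) with $\kappa=1$. Let $T$ be a test with kernels $f_k$, let $d\ge1$, and put $\zeta^2=\sum_{k>d}\|f_k\|^2/k!$. Suppose that

$$|\nabla_{z_1}\cdots\nabla_{z_j}T|\le s\qquad(1\le j\le d,\ \ z_i\in\mathcal Y\sqcup\mathcal V).$$

Then $E\operatorname{dist}(U_1[T])\le\zeta+x^{1/3}+x$, where $x=3\zeta^2+C_ds$.

*Proof:* Let $F=\sum_{k\le d}I_k(f_k)/k!$. This statistic is admissible, and $E_\nu(T-F)^2=\zeta^2$. By Lemma 1,

$$E|U_1[T]-U_1[F]|\le\zeta. \tag{15}$$

For $z\in\mathcal Y\sqcup\mathcal V$, put $G_t(z)=U_t[\nabla_zF]$. Its kernels are $g_k=(w^{\otimes(k+1)}f_{k+1})(z,\cdot)$ for $k<d$, and zero for $k\ge d$.

The slice of $g_k$ at $z_1,\dots,z_j$ is the kernel of order $k-j$ of $U_t[\nabla_z\nabla_{z_1}\cdots\nabla_{z_j}T]$. By Lemma 1, this functional has second moment at most $s^2$. By (9), every slice of $g_k$ therefore has squared norm at most $d!\,s^2$. Then (9) and (10) give $EG_t(z)^4\le C_ds^2EG_t(z)^2$. By the Cauchy–Schwarz inequality,

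$$E|G_t(z)|^3\le C_d\,s\,EG_t(z)^2. \tag{16}$$

Using (12), Lemma 1, and (9) in turn,

$$\int EG_t(z)^2\,(\rho\oplus\nu)(dz)\le2\int E_\nu(\nabla_vF)^2\,\nu(dv)=2\sum_{k=1}^d\frac{\|f_k\|^2}{(k-1)!}\le2d. \tag{17}$$

Let $\Phi$ vanish on $[0,1]$ and satisfy $\Phi''=\min(1,\operatorname{dist})$. Then

$$\tfrac16\min(\operatorname{dist}^3,\operatorname{dist}^2)\le\Phi\le\tfrac12\operatorname{dist}^2,\qquad \bigl|J(a,b)-\tfrac12\Phi''(a)b^2\bigr|\le\tfrac16|b|^3.$$

Apply (13) to $F$. The quadratic terms have a nonpositive total, by (12) and $\Phi''\ge0$. The cubic terms total at most $C_ds$, by (16) and (17). Also $E_\nu\Phi(F)\le\zeta^2/2$, because $T$ takes values in $[0,1]$. Integrating over $t$ gives $6E\Phi(U_1[F])\le x$.

Since $\operatorname{dist}\le(6\Phi)^{1/3}+6\Phi$, Jensen's inequality and (15) finish the proof. ∎

### Comparison of Experiments

Consider experiments with a common parameter $\theta$. Let $\pi$ range over finitely supported real weights with $\sum_\theta|\pi_\theta|=1$. Put

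$$\operatorname{val}(\mathcal E,\pi)=\sup_S\sum_\theta\pi_\theta E_\theta S,$$

where $S$ ranges over the tests of $\mathcal E$. Write $\mathcal E\succeq_\alpha\mathcal F$ if $\operatorname{val}(\mathcal E,\pi)\ge\operatorname{val}(\mathcal F,\pi)-\alpha$ for all $\pi$. These relations can be chained, and the errors add. The next lemma is standard [20].

*Lemma 3:* Let $\mathcal E$ be dominated and $\mathcal E\succeq_\alpha\mathcal F$. For every test $T$ of $\mathcal F$, there is a test $S$ of $\mathcal E$ with $\sup_\theta|E_\theta S-E_\theta T|\le\alpha$.

*Proof:* The tests of $\mathcal E$ form a convex, weak-star compact subset of $L^\infty$. On a finite set of parameters, their power vectors thus form a compact convex set. If this set missed the closed cube of radius $\alpha$ around the power vector of $T$, strict separation would give a $\pi$ contradicting $\mathcal E\succeq_\alpha\mathcal F$. Hence the closed sets $\{S:|E_\theta S-E_\theta T|\le\alpha\}$ have the finite intersection property. By compactness, they have a common element. ∎

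*Lemma 4:* For every $\alpha\in(0,1/2)$ there is $\varepsilon_1(\alpha)\in(0,1/2)$ with the following property. Let $\mathcal F$ and $\mathcal E$ be Poisson experiments with finite intensities $\nu_\theta=(1+g_\theta)\nu_0$ and $\rho_\theta$, respectively. Let $w$ be a fixed signed kernel with total variation at most $W$, where $W\ge1$. Suppose that

- $|g_\theta|\le\varepsilon_1/W$ for all $\theta$;
- $\nu_\theta-\rho_\theta w$ does not depend on $\theta$;
- (12) holds for every $\theta$ with $\kappa=1-\alpha$.

Then $\mathcal E\succeq_{2\alpha}\mathcal F$.

*Proof:* Fix $\pi$. If its weights all have one sign, a constant test is optimal and there is nothing to prove. Otherwise, let

$$L_\theta(\eta)=e^{-\int g_\theta d\nu_0}\prod_{v\in\eta}(1+g_\theta(v)),\qquad L_\pm=\sum_\theta\pi_\theta^\pm L_\theta>0.$$

Then $\operatorname{val}(\mathcal F,\pi)=E_{\nu_0}(L_+-L_-)_+$.

*A smooth Bayes test.* Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\alpha,\infty)$. Put $T^\circ=\varphi(\log L_+-\log L_-)$. Where $0<\log(L_+/L_-)<\alpha$, we have $L_+-L_-\le\alpha L_+$. Since $E_{\nu_0}L_+\le1$,

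$$\sum_\theta\pi_\theta E_{\nu_\theta}T^\circ\ge\operatorname{val}(\mathcal F,\pi)-\alpha. \tag{18}$$

*Its differences are small.* Fix $\eta$ and $v_1,\dots,v_j$. For $x\in[0,1]^j$, put

$$L_\pm(x)=\sum_\theta\pi^\pm_\theta L_\theta(\eta)\prod_{i=1}^j\bigl(1+x_ig_\theta(v_i)\bigr).$$

Then

$$\nabla_{v_1}\cdots\nabla_{v_j}T^\circ(\eta)=\int_{[0,1]^j}\partial_1\cdots\partial_j\,\varphi\bigl(\log L_+(x)-\log L_-(x)\bigr)\,dx.$$

A derivative of $L_\pm(x)$ in $i$ distinct variables is at most $(2\varepsilon_1/W)^iL_\pm(x)$ in absolute value. By the chain rule, the integrand is a finite sum of terms. Each term is a derivative of $\varphi$ times a product of ratios $\partial_AL_\pm/L_\pm$, where the sets $A$ partition $\{1,\dots,j\}$. Therefore

$$|\nabla_{v_1}\cdots\nabla_{v_j}T^\circ|\le C(\alpha,j)\,(\varepsilon_1/W)^j. \tag{19}$$

*Thinning removes high degrees.* Let $T(\eta)$ be the mean of $T^\circ$ after each point of $\eta$ is kept independently with probability $1-\alpha$. Put $\nu'_\theta=\nu_\theta/(1-\alpha)$ and $w'=w/(1-\alpha)$. Then $E_{\nu'_\theta}T=E_{\nu_\theta}T^\circ$.

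Moreover, $\nabla_vT$ is $1-\alpha$ times the thinned mean of $\nabla_vT^\circ$. So (19) also holds for $T$. The kernels of $T$ under $\nu'_\theta$ are $f_k=(1-\alpha)^kf_k^\circ$, where $f_k^\circ$ are the kernels of $T^\circ$ under $\nu_\theta$. Thus

$$\|f_k\|^2_{\nu'_\theta}=(1-\alpha)^k\|f_k^\circ\|^2_{\nu_\theta},$$

and $\zeta^2\le(1-\alpha)^d$ in Lemma 2.

*Transfer.* The triple $(\nu'_\theta,\rho_\theta,w')$ satisfies (12) with $\kappa=1$, and $w'$ has total variation at most $2W$. By (19), Lemma 2 applies with $s\le C'(\alpha,d)\varepsilon_1$. Choose $d$ large and then $\varepsilon_1$ small, both depending only on $\alpha$, so that $E_\theta\operatorname{dist}(U_1[T])\le\alpha$ for every $\theta$.

The function $U_1[T]$ is the same for all $\theta$, because $\nu'_\theta-\rho_\theta w'$ is. Its projection $S$ onto $[0,1]$ is therefore a test of $\mathcal E$, and $|E_\theta S-E_{\nu_\theta}T^\circ|\le\alpha$. Combine this with (18). ∎

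### Passage to White Noise

Let $\nu_0$ be finite and $|g_\theta|\le\varepsilon$. For $1\le R<\infty$, let $P_R(\nu_0,g)$ be the Poisson experiment with intensities $(R^2+Rg_\theta)\nu_0$. Let $P_\infty(\nu_0,g)$ be the Gaussian shift experiment with Gram matrix $\int g_\theta g_{\theta'}\,d\nu_0$. In particular, $P_\infty(Mu,h)=G(M)$.

Under intensity $R^2\nu_0$, the log-likelihood ratios are

$$\frac1R\int g_\theta\,d(\eta-R^2\nu_0)-\frac1{2R^2}\int g_\theta^2\,d\eta+O\Bigl(\frac{|\eta|}{R^3}\Bigr).$$

For finitely many $\theta$, they converge jointly in law to those of $P_\infty$ as $R\to\infty$. The likelihood ratios have second moments $\exp\int g_\theta^2\,d\nu_0$ for every $R$, so they are uniformly integrable. Hence, for each $\pi$,

$$\operatorname{val}(P_R,\pi)\to\operatorname{val}(P_\infty,\pi). \tag{20}$$

*Proof (Theorem 3):* Put $\alpha=\gamma/20$ and $j_0=2/\alpha^3$. Let

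$$\varepsilon_0=\min\bigl(\varepsilon_1(\alpha),\ \alpha/\sqrt{j_0}\bigr),\qquad a=\frac{1+\varepsilon}{(1-\varepsilon)(1-\alpha)}\le(1-\alpha)^{-3}.$$

Write $\mathcal W(n,m)$ for the fixed windows and $\mathcal W_P(n,m)$ for Poisson windows with these means.

*Step 1: Changing the scale.* For all $R,R'\in[1,\infty]$,

$$P_{R'}(a\nu_0,g)\succeq_{2\alpha}P_R(\nu_0,g). \tag{21}$$

For finite $R,R'$, apply Lemma 4 with $w_v=\frac{R}{aR'}\delta_v$ and $W=R$. The relative perturbation of the target is at most $\varepsilon/R$. The offset is $(R^2-RR')\nu_0$, which does not depend on $\theta$. Finally,

$$\int(wf)^2d\rho_\theta\le\frac{(1+\varepsilon)R^2}{a}\int f^2d\nu_0\le(1-\alpha)\int f^2d\nu_\theta.$$

The infinite cases follow from (20).

*Step 2: Subtracting the reference.* Take $\theta=(p,h)$ as in part 1). For $M_1\le N/(aB)$ and all $R\in[1,\infty]$,

$$\mathcal W_P(n,m)\succeq_{2\alpha}P_R(M_1u,h). \tag{22}$$

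For finite $R$, give reference points the weight $-M_1R/n$ and test points the weight $M_1R/m$. Both are at most $W=R$ in absolute value. We have $\rho_\theta w=M_1Rhu$, so the offset is $M_1R^2u$. Since $p,q\le B(1+\varepsilon)u$,

$$\int(wf)^2d\rho_\theta\le\frac{M_1^2R^2B(1+\varepsilon)}{N}\int f^2u\le(1-\alpha)\int f^2d\nu_\theta.$$

Lemma 4 and (20) give (22).

*Step 3: The pairs (7).* On these pairs, $\mathcal W_P(n,m)$ is $P_1(nu\oplus mu,g)$, where $g=\frac{-mh}{n+m}\oplus\frac{nh}{n+m}$. Its Gram matrix is

$$\frac{nm^2+mn^2}{(n+m)^2}\int hh'u=N\int hh'u.$$

By (21), on these pairs,

$$G(aN)\succeq_{2\alpha}\mathcal W_P(n,m). \tag{23}$$

*Step 4: Fixed sample sizes.* The experiment to be reproduced has size $M$ in parts 1) and 3), and $N$ in part 2). Suppose first that this size is at most $2j_0$. Its Kullback–Leibler divergence from the case $h=0$ is then at most $2j_0\varepsilon^2$. By Pinsker's inequality, every power function is within $\varepsilon\sqrt{j_0}\le\alpha$ of a constant, and a constant test suffices.

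Otherwise, every fixed sample size $j$ involved is at least $j_0$. A sample of size $j$ can simulate a Poisson sample of mean $(1-\alpha)j$. A Poisson sample of mean $(1+\alpha)j$ can simulate a sample of size $j$. By Chebyshev's inequality, each simulation fails with probability at most $2/(\alpha^2j)\le\alpha$. Rounding a size down loses at most a factor $1-\alpha$. Also, a larger experiment simulates a smaller one of the same type exactly.

For part 1), put $M_1=(1-\alpha)N/(aB)$. Since $(1-\alpha)^5\ge1-\gamma$, we have $M_1\ge(1+\alpha)M$. By (22),

$$\mathcal W(n,m)\succeq_{2\alpha}\mathcal W_P\bigl((1-\alpha)n,(1-\alpha)m\bigr)\succeq_{2\alpha}P_R(M_1u,h).$$

The last experiment is $\succeq_\alpha K(M)$ for $R=1$, and $\succeq_0G(M)$ for $R=\infty$.

For part 2), put $M_2=(1-\alpha)^2M/a$. Since $(1-\alpha)^9(1+\gamma)\ge1$, we have $M_2\ge a(1+\alpha)N$. By (21) and (23),

$$K(M)\succeq_\alpha P_1(aM_2u,h)\succeq_{2\alpha}G(M_2)\succeq_{2\alpha}\mathcal W_P\bigl((1+\alpha)n,(1+\alpha)m\bigr)\succeq_{2\alpha}\mathcal W(n,m).$$

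Also $G(M)\succeq_0G(M_2)$.

For part 3), put $M_3=(1-\alpha)^2M'/a\ge(1+\alpha)M$. By (21), both $K(M')$ and $G(M')$ are $\succeq_{3\alpha}P_R(M_3u,h)$ for $R=1$ and $R=\infty$. Conclude as in part 1).

In each case the total error is at most $7\alpha<\gamma$, and the first experiment in the chain is dominated. Lemma 3 supplies the required tests. ∎

*Proof (Corollary 1):* Apply Theorem 3 with $\gamma'=\gamma\mu/2$. Part 1) gives the upper bound. Part 2) gives the lower bound, since $p_h\le(1+\varepsilon)u\le Bu$ and $q_h-p_h=hu$.

In both cases, the transferred test has FP rate at most $\mu+\gamma'$. Multiplying it by $\mu/(\mu+\gamma')$ restores the rate $\mu$ and reduces the power by at most $\gamma/2$. The total loss is at most $\gamma'+\gamma/2\le\gamma$. ∎

*Proof (Corollary 2):* In $G(M)$, the chi-square test on an orthonormal basis of $\mathcal S$ has power $Q_{k,\mu}(M\|\Pi h\|^2)$. Theorem 3, part 1), gives 1).

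For 2), transfer the test to $G((1+\gamma)N)$, where its level is at most $\mu+\gamma$. The likelihood ratio of the uniform mixture over the sphere is increasing in the chi-square statistic. By the Neyman–Pearson lemma, the average power over the sphere is at most $Q=Q_{k,\mu+\gamma}((1+\gamma)ND^2)$.

Conditioning on $\mathcal H_\varepsilon$ changes this average by at most $\gamma$. So some $h\in\mathcal H_\varepsilon$ on the sphere has power at most $Q+\gamma$. The original test has power at most $Q+2\gamma$ at $(p_h,q_h)$. ∎

## References

[1] L. Bu, D. Zhao, and C. Alippi, "An incremental change detection test based on density difference estimation," *IEEE Trans. Syst., Man, Cybern., Syst.*, 2017, doi: 10.1109/TSMC.2017.2682502.

[2] M. Sugiyama *et al.*, "Density-difference estimation," *Neural Comput.*, vol. 25, no. 10, pp. 2734–2775, 2013.

[3] O. Cobb, A. Van Looveren, and J. Klaise, "Sequential multivariate change detection with calibrated and memoryless false detection rates," arXiv:2108.00883, 2021.

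[4] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[5] M. Fromont, B. Laurent, and P. Reynaud-Bouret, "The two-sample problem for Poisson processes: Adaptive tests with a nonasymptotic wild bootstrap approach," *Ann. Statist.*, vol. 41, 2013.

[6] E. Arias-Castro, B. Pelletier, and V. Saligrama, "Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension," *J. Nonparametr. Stat.*, vol. 30, 2018.

[7] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," arXiv:2211.01126, 2022.

[8] A. Banerjee and S. Algeri, "Compensator-based inference for signal detection under unknown background," arXiv:2605.20508, 2026.

[9] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," in *Proc. SODA*, 2014, pp. 1193–1203.

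[11] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," in *Proc. FOCS*, 2016.

[12] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Statist.*, vol. 24, 1996.

[13] L. D. Brown and C.-H. Zhang, "Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2," *Ann. Statist.*, vol. 26, 1998.

[14] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, vol. 43, 1956.

[15] J. R. Cook and L. A. Stefanski, "Simulation-extrapolation estimation in parametric measurement error models," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[16] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[17] D. Surgailis, "On multiple Poisson stochastic integrals and associated Markov semigroups," *Probab. Math. Statist.*, vol. 3, 1984.

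[18] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[19] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[20] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge Univ. Press, 1991.

[21] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, vol. 150, 2011.

[22] G. Last, "Stochastic analysis for Poisson processes," in *Stochastic Analysis for Poisson Point Processes*, G. Peccati and M. Reitzner, Eds. Springer, 2016.
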